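# Differential Privacy via Universal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism can add noise from a fixed distribution, or it can adapt the noise to the true query value and to the recipient's prior knowledge. Adapted noise is more accurate, but it must be redesigned for every recipient. A single release that is optimal for all recipients is known to exist for a count, and known not to exist for sums or histograms.

We determine what a single release costs, in every dimension $d$, when sensitivity and error are Euclidean. Under zero-concentrated differential privacy (zCDP) the cost is a constant. For every $\rho$-zCDP data dependent noise mechanism and every $\kappa>4$, a post-processing of the $\kappa\rho$-zCDP Gaussian mechanism matches its mean squared error at every input, up to a dimension-free factor and a multiple of the squared sensitivity. The factor tends to one at the optimal rate $1/\kappa$. For general privacy curves we give a formula, tight up to constants, for the factor by which the sample size must grow. For $(\varepsilon,\delta)$-differential privacy with $\varepsilon\le1$ it has order $\sqrt m+\sqrt{d/m}$, where $m=\min\{d,\log(\varepsilon/\delta)\}$. It stays bounded in high dimensions only for privacy curves of Gaussian shape.

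## 1 Introduction

Users of a published statistic differ in what they already know. One may have last year's figures, another may know that the statistic is sparse, and a third may know that it satisfies accounting identities. Under differential privacy (DP), the curator cannot serve each of them separately, because every release consumes privacy.

A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in A]+\delta$$
for all events $A$ and all databases $D,D'$ that differ in one individual (Dwork et al. 2006). It is $\rho$-zCDP if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between the two output distributions is at most $\rho\alpha$ (Bun and Steinke 2016). We study queries $f$ with values in $\mathbb R^d$ and Euclidean sensitivity $\Delta f$.

**Example 1.** *An agency publishes the average of $n$ records from the unit ball of $\mathbb R^d$, so that $\Delta f=2/n$. It could design a mechanism for the prior of one analyst. Alternatively, it could collect $Rn$ records, add fixed noise, and let every analyst denoise the result. How large must $R$ be for the second option to serve every analyst about as well as the first?*

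For a count under $(\varepsilon,0)$-DP, nothing is lost. Ghosh et al. (2012) show that every Bayesian user with a monotone loss obtains her optimal mechanism by post-processing the geometric mechanism. Gupte and Sundararajan (2010) treat minimax users, and Fernandes et al. (2021) treat a real scalar under metric privacy. Brenner and Nissim (2014) prove that exact universality fails for sums and histograms.

Selvi, Liu and Wiesemann (2023) optimize the noise for one user at a time. For scalar queries they compute optimal *data independent* noise, and also optimal *data dependent* noise, whose distribution varies with $f(D)$ and is tuned to a weighting of the query values. Data dependence gives substantial gains in their experiments. A direct extension of their method to vector queries would be exponential in $d$, and they leave this case open.

Optimality results for Gaussian noise in higher dimensions concern the worst-case error or restrict the competitors. Steinke and Ullman (2016) bound the worst-case error. Dong et al. (2021) and Wei et al. (2026) compare with additive noise, and Nikolov and Tang (2023) with unbiased mechanisms. Denoising is known to help (Nikolov et al. 2013, Balle and Wang 2018, Kim et al. 2026). To our knowledge, it was not known whether denoising can compete with arbitrary data dependent noise for an arbitrary prior.

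We make three contributions.

*(i)* The Gaussian mechanism is universally near-optimal under zCDP. The guarantee is dimension-free, holds input by input, and covers biased competitors.

*(ii)* For general privacy curves, including pure and approximate DP, we find the smallest workable factor $R$ in Example 1 up to constants. Data independent noise attains it, and no mechanism chosen without knowledge of the prior does better.

*(iii)* This factor is bounded in high dimensions only for privacy curves of Gaussian shape. For $(\varepsilon,\delta)$-DP it is always at least of order $d^{1/4}$.

Several ideas come from earlier work. Rate-distortion theory was connected to DP by Mir (2012), and it is compared with Gaussian quantities in recent proofs of the majorizing measure theorem (Liu 2025, Zadik 2026). Our nets combine the packing argument of Hardt and Talwar (2010) with the local entropy method of Le Cam (1973) and Birgé (1983). Our lower bound uses hypercontractivity as in lower bounds for nearest neighbor search (Panigrahy et al. 2010), and the information density converse of Verdú and Han (1994).

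Section 2 states the model, Section 3 treats zCDP, Section 4 treats general privacy curves, and Section 5 concludes. All proofs are in the e-companion.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B(\phi,t)$ is a closed ball. The letter $G$ denotes a standard Gaussian vector, $\gamma$ its law, and $Q$ the standard normal tail function. We write $\mathsf I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. The map $\mathrm{proj}_S$ returns a nearest point of $S$. Constants are universal unless stated otherwise.

## 2 Data Dependent Noise Optimization

We use the vector version of the data dependent model of Selvi et al. (2023).

**Assumption 1 (Query Function).** *The set $\Phi\subseteq\mathbb R^d$ of query values is convex, and $\phi,\phi'\in\Phi$ are neighbors whenever $\|\phi-\phi'\|\le\Delta f$.*

A *mechanism* is a Markov kernel from $\Phi$ to a standard Borel space. If the outputs of $\mathcal A$ lie in $\mathbb R^d$, we put
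$$\mathrm{mse}_{\mathcal A}(\phi)=\mathbb E\|\mathcal A(\phi)-\phi\|^2,\qquad \mathrm{med}_{\mathcal A}(\phi)=\min\{t:\mathbb P[\|\mathcal A(\phi)-\phi\|\le t]\ge1/2\}.$$
For a probability measure $w$ on $\Phi$, the data dependent noise optimization problem has the value
$$\mathrm P'(w)=\inf\Big\{\int\mathrm{mse}_{\mathcal A}\,dw\ :\ \mathcal A\text{ is private}\Big\}.$$
A user who receives the output of a fixed mechanism $\mathcal U$ can instead attain
$$\mathrm{Bayes}(\mathcal U,w)=\inf_g\int\mathbb E\|g(\mathcal U(\phi))-\phi\|^2\,dw(\phi).$$
We ask when one $\mathcal U$ makes these two quantities comparable for every $w$.

## 3 Universality of the Gaussian Mechanism

Let $\mathcal G_\rho(\phi)=\phi+\Delta f\,G/\sqrt{2\rho}$ be the $\rho$-zCDP Gaussian mechanism.

### 3.1 Mean Squared Error

Normalize $\Delta f=1$, and let $\phi\sim w$ with $w$ finitely supported. For an observation $Z$, that is, any random element jointly distributed with $\phi$, put $V(Z)=\mathbb E\|\phi-\mathbb E[\phi\mid Z]\|^2$. For $\lambda>0$, consider the rate-distortion problem
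$$\underset{Z}{\text{minimize}}\quad \mathsf I(\phi;Z)+\lambda V(Z).\tag{1}$$
We call $Z$ *$\zeta$-optimal* if its objective is within $\zeta$ of the infimum. Such an observation is almost as accurate as any private mechanism.

**Lemma 1.** *Let $Z$ be $\zeta$-optimal, let $\mathcal A$ be $\rho$-zCDP, and put $M=\int\mathrm{mse}_{\mathcal A}\,dw$. Then*
$$\lambda V(Z)\le\rho\big(\sqrt{V(Z)}+1\big)^2+\lambda M+\zeta.$$

In turn, a Gaussian observation is almost as accurate as $Z$.

**Lemma 2.** *If $Z$ is $\zeta$-optimal and $\rho'>4\lambda$, then*
$$(\rho'/2-2\lambda)\,\mathrm{Bayes}(\mathcal G_{\rho'},w)\le\rho'V(Z)+\zeta.$$

A duality argument converts these statements about priors into one about every input.

**Theorem 1.** *Let $\mathcal A$ be $\rho$-zCDP and let $\kappa>4$. There is a map $g:\mathbb R^d\to\mathbb R^d$ such that*
$$\mathbb E\|g(\mathcal G_{\kappa\rho}(\phi))-\phi\|^2\le\mathrm{mse}_{\mathcal A}(\phi)+c_\kappa\big[\mathrm{mse}_{\mathcal A}(\phi)+(\Delta f)^2\big]\qquad\forall\phi\in\Phi.$$
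*One can take $c_\kappa=2[1-(4/\kappa)^{1/4}]^{-3}$. For $\kappa>64$ one can also take $c_\kappa=25/(\kappa-64)$.*

Integrating shows that under $\rho$-zCDP, every $w$ satisfies
$$\frac{\mathrm{Bayes}(\mathcal G_{\kappa\rho},w)-c_\kappa(\Delta f)^2}{1+c_\kappa}\le\mathrm P'(w)\le\mathrm{Bayes}(\mathcal G_\rho,w).$$
The infinite-dimensional design problem is therefore bracketed by two Gaussian denoising problems.

**Observation 1.** *For $\rho\le1$, any constant $c_\kappa$ for which Theorem 1 holds in all dimensions is at least $1/(200\kappa)$.*

**Example 1 (cont'd).** *With $\sqrt\kappa\,n$ records, the noise of $\mathcal G_{\kappa\rho}$ gives $\rho$-zCDP. Under zCDP, any $R>2$ thus gives every analyst a dimension-free guarantee.*

### 3.2 General Losses

For other losses, the post-processing can be a projection onto a discrete set.

**Proposition 1.** *Let $\mathcal A$ be $\rho$-zCDP with $\rho\le1$. Put $\sigma=\Delta f/\sqrt{512\rho}$ and $X=\sigma G$. There is a discrete set $S\subseteq\Phi$ such that*
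$$\mathbb P\big[\|\mathrm{proj}_S(\phi+X)-\phi\|>6\,\mathrm{med}_{\mathcal A}(\phi)+t\big]\le Ce^{-t/(2\sigma)}\qquad\forall\phi\in\Phi,\ t\ge0.\tag{2}$$

Every nonnegative nondecreasing loss $c$ satisfies $c(\mathrm{med}_{\mathcal A}(\phi))\le2\,\mathbb E\,c(\|\mathcal A(\phi)-\phi\|)$. Hence (2) compares the two mechanisms under all such losses at once.

## 4 The Price of Universality

### 4.1 Privacy Curves

A *privacy curve* is a nondecreasing function $\varepsilon:[1,\infty)\to(0,1]\cup\{\infty\}$ with $\varepsilon(1)<\infty$. A mechanism is *$\varepsilon(\cdot)$-DP* if it is $(\varepsilon(k),\varepsilon(k)e^{-k})$-DP for every $k$ with $\varepsilon(k)<\infty$.

For $\varepsilon\le1$ and $0\le\delta\le\varepsilon/e$, ordinary $(\varepsilon,\delta)$-DP is the curve that equals $\varepsilon$ for $k\le\log(\varepsilon/\delta)$ and $\infty$ afterwards. Gaussian noise has a curve proportional to $\sqrt k$, up to constants, in the range where it is at most one.

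Extend $\varepsilon(j)=\varepsilon(1)$ to $j<1$ and define
$$r(k)=\int_0^k\frac{dj}{\varepsilon(j)},\qquad \overline s=\sup_{1\le k\le d}\frac{\sqrt k}{\varepsilon(k)},\qquad \underline s=\min_{1\le k\le d}\frac{r(k)}{\sqrt k},\qquad \Pi=\frac{\overline s}{\underline s}.$$
In units of $\Delta f$, the quantity $r(k)$ is the separation at which a tailored mechanism can tell $e^k$ query values apart. Fixed noise matches this ability if its scale per coordinate is of order $\underline s$, whereas privacy requires a scale of order $\overline s$.

Call $\mathcal U$ *$L$-universal* if every finitely supported $w$ satisfies
$$\mathrm{Bayes}(\mathcal U,w)\le L\big[\mathrm P'(w)+(\Delta f/\varepsilon(1))^2\big],$$
where $\mathrm P'$ refers to $\varepsilon(\cdot)$-DP at sensitivity $\Delta f$. The additive term has the order of the variance of one scalar Laplace variable and does not grow with $d$. The *price of universality* $R_L$ is the infimum of all $R>0$ for which some $L$-universal mechanism on $\Phi=\mathbb R^d$ is $\varepsilon(\cdot)$-DP at sensitivity $\Delta f/R$.

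### 4.2 Matching Upper and Lower Bounds

The upper bound uses the Euclidean $K$-norm noise of Hardt and Talwar (2010).

**Proposition 2.** *Let $\sigma=\underline s\,\Delta f/600$, and let $X$ have density proportional to $\exp(-4\sqrt d\,\|x\|/\sigma)$. The mechanism $\phi\mapsto\phi+X$ is $\varepsilon(\cdot)$-DP at sensitivity $\Delta f/(7200\,\Pi)$. For every $\mathcal A$ that is $\varepsilon(\cdot)$-DP at sensitivity $\Delta f$, there is a discrete $S\subseteq\Phi$ satisfying (2).*

The lower bound applies to every mechanism, additive or not.

**Proposition 3.** *There are constants $c_1,\eta\in(0,1)$ with the following property. Let $\mathcal U$ be $(\varepsilon,\varepsilon e^{-p})$-DP on $\mathbb R^d$ at sensitivity $\Delta$, where $\varepsilon\le1$. Let $p,k\in[1,d]$ and $0<\ell\le c_1\Delta\sqrt{pk}/\varepsilon$. Then there is a set of at most $e^{17k}$ points, with pairwise distances in $[\eta\ell,\ell/\eta]$, whose uniform distribution $w$ satisfies $\mathrm{Bayes}(\mathcal U,w)\ge\eta^2\ell^2/1024$.*

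Together, the two propositions determine the price.

**Theorem 2.** *There is a constant $L_0$ such that for every $L\ge L_0$, every privacy curve and every dimension,*
$$a_L\,\Pi\le R_L\le7200\,\Pi,$$
*where $a_L>0$ depends only on $L$.*

**Corollary 1.** *For $(\varepsilon,\delta)$-DP with $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/e$,*
$$\Pi=\max\{\sqrt m,\sqrt{d/m}\}\ge d^{1/4},\qquad m=\min\{d,\log(\varepsilon/\delta)\}.$$

The two terms have different sources. A tailored mechanism can concentrate on the few directions in which the prior is uncertain, which saves $\sqrt m$. It can also use $\delta$ to distinguish any number of values that are of order $\log(\varepsilon/\delta)\,\Delta f/\varepsilon$ apart, as in the stability method of Dwork and Lei (2009). This saves $\sqrt{d/m}$.

**Example 1 (cont'd).** *For $d=10^4$ and $\varepsilon=1$, we have $\Pi=100$ at $\delta=0$ and $\Pi=25$ at $\delta=e^{-16}$. For $d=1$, every curve has $\Pi=1$.*

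Only the Gaussian shape avoids both effects.

**Corollary 2.** *Write $\psi(k)=\varepsilon(k)/(\varepsilon(1)\sqrt k)$ and let $P\ge1$. If $1/P\le\psi\le P$ on $[1,d]$, then $\Pi\le P^2$. Conversely, if $\Pi\le P$, then $1/P\le\psi\le9P^2$ on $[1,d/(9P^2)]$.*

## 5 Conclusions

The value of data dependent noise depends on the privacy definition. Under zCDP, denoising one Gaussian release recovers it at a constant cost in sample size. Under pure or approximate DP, no single release can do so in high dimensions, and Theorem 2 gives the order of the cost.

Three limitations remain. We do not know the best threshold for $\kappa$ in Theorem 1, and we have not optimized the constants. The post-processing may be expensive to compute for complicated priors. Finally, we measure sensitivity and error in the same Euclidean norm and let mechanisms see the database only through the query value. Other geometries remain open.

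# E-Companion

Throughout, we rescale so that $\Delta f=1$. By convexity, any $\phi,\phi'\in\Phi$ are joined by $\lceil\|\phi-\phi'\|\rceil$ steps between neighbors.

## A Proofs of Section 3

A $\rho$-zCDP mechanism is $n^2\rho$-zCDP for inputs that are $n$ steps apart (Bun and Steinke 2016). Letting $\alpha\downarrow1$ gives
$$\mathrm{KL}(\mathcal A(\phi)\,\|\,\mathcal A(\phi'))\le\rho\,(\|\phi-\phi'\|+1)^2.\tag{3}$$
Given $\phi$, we draw every mechanism output independently of all other observations. For any reference kernel $K$, we have $\mathsf I(\phi;O\mid Z)\le\mathbb E\,\mathrm{KL}(\mathbb P_{O\mid\phi,Z}\,\|\,K_Z)$. Take for $K_Z$ the mechanism run on $\mathbb E[\phi\mid Z]\in\Phi$. This yields
$$\mathsf I(\phi;\mathcal A(\phi)\mid Z)\le\rho\big(\sqrt{V(Z)}+1\big)^2,\qquad \mathsf I(\phi;\mathcal G_{\rho'}(\phi)\mid Z)\le\rho'V(Z).\tag{4}$$

### A.1 Proof of Lemma 1

The observation $Z'=(Z,\mathcal A(\phi))$ has $V(Z')\le M$. By the chain rule and (4), it also has $\mathsf I(\phi;Z')\le\mathsf I(\phi;Z)+\rho(\sqrt{V(Z)}+1)^2$. Compare the objectives of $Z$ and $Z'$ in (1), and cancel the finite quantity $\mathsf I(\phi;Z)$. ∎

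### A.2 Proof of Lemma 2

Let $Y=\mathcal G_{\rho'}(\phi)$, so that $V(Y)=\mathrm{Bayes}(\mathcal G_{\rho'},w)$. By (4),
$$\mathsf I(\phi;Y)\le\mathsf I(\phi;Z)+\rho'V(Z).\tag{5}$$
Given $Y$, draw $\phi'$ from the posterior, independently of $\phi$. Then $(\phi,\phi',Y)$ and $(\phi',\phi,Y)$ have the same law, and $\mathbb E\|\phi-\phi'\|^2=2V(Y)$. Conditional independence gives
$$\mathsf I(\phi;Y)=\mathsf I(\phi';Y)=\mathsf I(\phi';\phi,Y)=\mathsf I(\phi;\phi')+\mathsf I(\phi';Y\mid\phi).\tag{6}$$

The last term is the expected divergence of the law of $Y$ given $(\phi,\phi')$ from the Gaussian law of $Y$ given $\phi$. A law with mean $y$ has divergence at least $\rho'\|y-\phi\|^2$ from this Gaussian, by the Donsker–Varadhan inequality for linear functions. With $y=\mathbb E[Y\mid\phi,\phi']$, symmetry gives
$$\mathsf I(\phi';Y\mid\phi)\ge\frac{\rho'}2\,\mathbb E\big[\|y-\phi\|^2+\|y-\phi'\|^2\big]\ge\frac{\rho'}4\,\mathbb E\|\phi-\phi'\|^2=\frac{\rho'}2V(Y).\tag{7}$$

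Now use $\phi'$ as a competitor in (1). Since $V(\phi')\le2V(Y)$, relations (5)–(7) imply
$$\mathsf I(\phi;Z)-\zeta\le\mathsf I(\phi;\phi')+2\lambda V(Y)\le\mathsf I(\phi;Z)+\rho'V(Z)-(\rho'/2-2\lambda)V(Y).\qquad∎$$

### A.3 Proof of Theorem 1

We first bound the Bayes risk for finitely supported $w$ with $M<\infty$, and then remove the prior.

*Step 1: the first constant.* Put $\theta=(4/\kappa)^{1/4}$, $\rho'=\kappa\rho$ and $\lambda=\rho/\theta^2=\theta^2\rho'/4$. Taking square roots in Lemma 1 gives $(1-\theta)\sqrt{V(Z)}\le\theta+\sqrt{M+\zeta/\lambda}$. Insert this into Lemma 2 and let $\zeta\downarrow0$:
$$\mathrm{Bayes}(\mathcal G_{\kappa\rho},w)\le\frac{2(\sqrt M+\theta)^2}{(1-\theta^2)(1-\theta)^2}\le\frac{2(M+1)}{(1-\theta)^3}.\tag{8}$$
The second inequality uses $(\sqrt M+\theta)^2\le(1+\theta^2)(M+1)\le(1+\theta)(M+1)$.

*Step 2: the second constant.* Let $\kappa>64$ and $\rho_1=(\kappa-64)\rho$. Take $Y_0=\mathcal G_{64\rho}(\phi)$ and $Y_1=\mathcal G_{\rho_1}(\phi)$. Their precision-weighted average is sufficient and is distributed as $\mathcal G_{\kappa\rho}(\phi)$.

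In our parametrization, the identity of Guo et al. (2005) reads $\frac d{dt}\mathsf I(\phi;\mathcal G_t(\phi))=\mathrm{Bayes}(\mathcal G_t,w)$. The right side is nonincreasing in $t$. Hence, by (4),
$$\begin{aligned}\rho_1\,\mathrm{Bayes}(\mathcal G_{\kappa\rho},w)&\le\mathsf I(\phi;Y_1\mid Y_0)\\&\le\mathsf I(\phi;\mathcal A(\phi)\mid Y_0)+\mathsf I(\phi;Y_1\mid Y_0,\mathcal A(\phi))\\&\le\rho\big(\sqrt{V(Y_0)}+1\big)^2+\rho_1M.\end{aligned}$$
Inequality (8) gives $V(Y_0)\le16(M+1)$. The Bayes risk is therefore at most $M+25(M+1)/(\kappa-64)$.

*Step 3: removing the prior.* Let $\mathcal R_\phi(g)$ and $b(\phi)$ be the left and right sides of the claimed inequality. We only need to consider points with $b(\phi)<\infty$. Fix one such point $\phi_0$, a finite set $F\ni\phi_0$ of such points, and $\zeta>0$.

The vectors in $\mathbb R^F$ that dominate $(\mathcal R_\phi(g))_{\phi\in F}$ for some $g$ form a convex, upward closed set. If this set missed $(b(\phi)+\zeta)_{\phi\in F}$, a separating hyperplane would give a prior on $F$ with Bayes risk at least $\int b\,dw+\zeta$. This contradicts Steps 1 and 2.

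The sets $\{g:\mathcal R_\phi(g)\le b(\phi)+\zeta\}$, indexed by $\phi$ and $\zeta$, thus have the finite intersection property. View them in the $L^2$ space of the law of $\mathcal G_{\kappa\rho}(\phi_0)$. They are convex. They are closed by Fatou's lemma, since all the Gaussian laws are equivalent. Those indexed by $\phi_0$ are bounded. By weak compactness, all the sets have a common point. ∎

### A.4 Proof of Observation 1

Let $\Phi=\mathbb R^d$, $\sigma^2=1/(2\kappa\rho)$ and $b=4/\sqrt\rho$. Let $w$ put mass $1/2$ on $-\sigma\mathbf e_1$ and spread the rest uniformly over $\sigma\mathbf e_1+b\,\mathbf e_j$, $2\le j\le d$.

Let $\mathcal A$ add $N(0,1/(2\rho))$ noise to the norm of the last $d-1$ coordinates. It outputs $\sigma\mathbf e_1$ if the result exceeds $b/2$ and $-\sigma\mathbf e_1$ otherwise. This mechanism is $\rho$-zCDP, and
$$M=b^2/2+4\sigma^2Q(2\sqrt2)\le b^2/2+0.01\sigma^2.$$

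For $\mathcal G_{\kappa\rho}$, let $\Lambda_j$ be the likelihood ratio of mean $b$ against mean $0$ in coordinate $j\ge2$. Under either half of the prior, $\sum_j\Lambda_j/(d-1)\to1$ and $\max_j\Lambda_j/d\to0$ in probability as $d\to\infty$. The posterior mean of the last $d-1$ coordinates therefore tends to zero in norm. Moreover, any estimator misjudges the sign of the first coordinate with probability at least $Q(1)-o(1)$.

For large $d$ the Bayes risk is thus at least $b^2/2+0.15\sigma^2$. Since $M+1\le10/\rho$, we need $c_\kappa\ge0.007/\kappa$. ∎

### A.5 Proof of Proposition 1

We need two auxiliary results, which we reuse in Section B.

**Lemma A.1.** *For every $\mathcal A$ and $\sigma>0$ there is a discrete $S\subseteq\Phi$ such that the balls $B_x=\mathbb B(x,\mathrm{med}_{\mathcal A}(x)+\sigma)$, $x\in S$, are disjoint, and $\mathrm{dist}(\phi,S)\le3(\mathrm{med}_{\mathcal A}(\phi)+\sigma)$ for all $\phi\in\Phi$.*

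*Proof.* For $j=0,1,\dots$, select a maximal disjoint family among the balls $B_\phi$ that have radius in $[2^j\sigma,2^{j+1}\sigma)$ and miss all balls selected earlier. Let $S$ be the set of centers. Every $B_\phi$ meets a selected ball of at most twice its radius. ∎

We use the standard cap bound $\mathbb P[\langle\Theta,u\rangle\ge s]\le e^{-ds^2/2}$ for $s\ge0$, a unit vector $u$, and $\Theta$ uniform on the unit sphere.

**Lemma A.2.** *Suppose that $|S\cap\mathbb B(\phi,t)|\le K\exp(t^2/(128\sigma^2))$ for all $t\ge0$. Let $X$ be $\sigma G$, or let it have density proportional to $\exp(-4\sqrt d\|x\|/\sigma)$. Then*
$$\mathbb P\big[\|\mathrm{proj}_S(\phi+X)-\phi\|>2\,\mathrm{dist}(\phi,S)+t\big]\le C(K+1)e^{-t/(2\sigma)}.$$

*Proof.* Let $x^\star\in S$ be nearest to $\phi$, at distance $a$. Suppose that the projection is a point $x$ with $\|x-\phi\|=\tau>2a$. Then $2\langle X,x-x^\star\rangle\ge\tau^2-a^2$ and $\|x-x^\star\|\le\tau+a$. The component of $X$ along $x-x^\star$ is therefore at least $\tau/4$.

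For Gaussian $X$ this has probability at most $\exp(-\tau^2/(32\sigma^2))$. For the second distribution, the cap bound gives the same estimate on the event $\|X\|\le\sigma\sqrt d$. A union bound over shells of width $\sigma$ yields
$$\sum_{j\ge\lfloor t/\sigma\rfloor}K\exp\Big(\frac{(j+1)^2}{128}-\frac{j^2}{32}\Big)\le CKe^{-t/(2\sigma)}.$$

It remains to treat $\|X\|>\sigma\sqrt d$ for the second distribution. The error never exceeds $a+2\|X\|$, so the event in the lemma forces $\|X\|>t/2$. The norm $\|X\|$ is Gamma distributed with $\mathbb E\exp(2\sqrt d\|X\|/\sigma)=2^d$. Hence $\mathbb P[\|X\|>s]\le e^{-s/\sigma}$ for $s\ge\sigma\sqrt d$, which completes the proof. ∎

**Proof of Proposition 1.** Take $S$ from Lemma A.1, and let $x\in S\cap\mathbb B(\phi,t)$. The ball $B_x$ has probability at least $1/2$ under $\mathcal A(x)$. If $q$ is its probability under $\mathcal A(\phi)$, data processing and (3) give $\frac12\log(1/q)-\log2\le\rho(t+1)^2$. As the balls are disjoint,
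$$|S\cap\mathbb B(\phi,t)|\le4e^{2\rho(t+1)^2}\le4e^4e^{4\rho t^2}.$$
Since $4\rho=1/(128\sigma^2)$, Lemma A.2 applies. The extra $6\sigma$ from Lemma A.1 is absorbed into $C$. ∎

## B Proofs of Section 4

Define $h(q)=\inf_{k\ge1}\varepsilon(k)(q+e^{-k})$. This function is concave, nondecreasing and 1-Lipschitz, and $h(q)\ge\varepsilon(1)q$. Let $q,q'$ be the probabilities of an event at two neighbors. Since $\varepsilon\le e^\varepsilon-1\le2\varepsilon$ on $[0,1]$:

- every $\varepsilon(\cdot)$-DP mechanism satisfies $q'\le q+2h(q)$;
- a mechanism that always satisfies $q'\le q+h(q)$ is $\varepsilon(\cdot)$-DP.

**Lemma B.1.** *For $k\ge1$,*
$$\int_{e^{-k}}^{1/2}\frac{dq}{h(q)}\ge\frac{r(k)}7\qquad\text{and}\qquad\int_{e^{-k}}^1\frac{dq}{h(q)}\le3r(k).$$

*Proof.* Substitute $q=e^{-j}$. Since $h(q)\le2q\,\varepsilon(j)$, the first integral is at least $\frac12(r(k)-r(1)\log2)\ge r(k)/7$.

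For the second integral, $q/h(q)\le1/\varepsilon(1)$ when $j\le1$. For $j\ge1$, monotonicity of $\varepsilon$ gives
$$\frac q{h(q)}\le\sup_{1\le i\le j}\frac{e^{i-j}}{\varepsilon(i)}\le2\int_0^j\frac{e^{s-j}}{\varepsilon(s)}\,ds.$$
Integrating over $j$ yields at most $r(1)+2r(k)$. ∎

### B.1 Proof of Proposition 2

*Privacy.* Fix an event $A$ and a shift $v$ with $\|v\|\le1/(7200\,\Pi)=\sigma/(12\overline s)$. Put $q(t)=\mathbb P[X+tv\in A]$ and $\Theta=X/\|X\|$. Differentiating the density gives, for almost every $t$,
$$|q'(t)|\le\frac{4\sqrt d}\sigma\,\mathbb E\big[|\langle\Theta,v\rangle|\,\mathbf 1\{X+tv\in A\}\big].$$
Fix $k$ with $\varepsilon(k)<\infty$. If $k\le d$, put $s=\sqrt{2k/d}$; the cap bound gives $\mathbb E(|\Theta_1|-s)_+\le se^{-k}$. If $k>d$, use $|\Theta_1|\le1$. In both cases $|q'|\le\beta(q+e^{-k})$, where
$$\beta=4\sqrt2\,\|v\|\sqrt{\min\{k,d\}}/\sigma\le\varepsilon(k)/2.$$
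Grönwall's inequality gives $q(1)\le e^\beta q(0)+(e^\beta-1)e^{-k}$, and $e^\beta-1\le\varepsilon(k)$.

*Accuracy.* Take $S$ from Lemma A.1 and write $N(t)=\sup_{\phi\in\Phi}|S\cap\mathbb B(\phi,t)|$. If one step raises a probability from $q$ to $q'$, then $\int_q^{q'}du/h(u)\le2$. By Lemma B.1, raising a probability from at most $e^{-k}$ to at least $1/2$ takes at least $r(k)/14$ steps. The balls $B_x$ are disjoint, so
$$\lceil t\rceil<r(k)/14\quad\Longrightarrow\quad N(t)\le e^k.\tag{9}$$

For $t\le1$, the inequality $1/2\le eq+1/e$ shows that each ball has probability above $1/21$. Hence $N(t)\le20$.

Put $t_0=\underline s\sqrt d/29$. For $1<t\le t_0$, apply (9) with $k=\max\{1,(29t/\underline s)^2\}\le d$, for which $r(k)\ge29t>14\lceil t\rceil$. Thus $N(t)\le20\exp(dt^2/t_0^2)$ for all $t\le t_0$.

For $t>t_0$, a volume argument covers $S\cap\mathbb B(\phi,t)$ by at most $(1+2t/t_0)^d$ balls of radius $t_0$ centered in $S$. Consequently, for all $t$,
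$$N(t)\le20\exp(3dt^2/t_0^2)\le20\exp(t^2/(128\sigma^2)).$$
Lemmas A.1 and A.2 now give (2). ∎

### B.2 Proof of Proposition 3

We use two classical results. Let $G,G'$ be standard Gaussian vectors with correlation $\varrho\in[0,1)$, and let $g,g'$ be their first coordinates.

- **Borell (1985).** If $\gamma(A)=Q(a)$ and $\gamma(B)\le Q(b)$, then $\mathbb P[G\in A,G'\in B]\le\mathbb P[g>a,g'>b]$.
- **Nelson (1973).** The operator $T_\varrho v(x)=\mathbb E[v(G')\mid G=x]$ satisfies $\|T_\varrho v\|_{L^2(\gamma)}\le\|v\|_{L^{1+\varrho^2}(\gamma)}$.

**Lemma B.2.** *If $\gamma(A)\le1/16$ and $\gamma(B)\le8\gamma(A)$, then $\mathbb P[G\in A,G'\notin B]\ge\gamma(A)e^{-C_0/(1-\varrho)}$.*

*Proof.* Assume $\gamma(A)>0$, and write $\gamma(A)=Q(a)$ and $8\gamma(A)=Q(b)$, so that $0\le b\le a$. The inequality $Q(x+t)\le e^{-t^2/2}Q(x)$ for $x,t\ge0$ gives $a-b\le3$ and $\mathbb P[a<g\le a+1]\ge\gamma(A)/3$. Given such a value of $g$, we have $g'\le b$ with probability at least $Q(4/\sqrt{1-\varrho})$. By Borell's theorem, the probability in the lemma is at least $\gamma(A)\,Q(4/\sqrt{1-\varrho})/3$. ∎

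The next lemma shows that privacy against all shifts gives substantial overlap under random shifts that are $\sqrt p$ times longer.

**Lemma B.3.** *Let $\mathcal U$ be as in Proposition 3, with finitely many outputs. Let $z\in\mathbb R^d$, $0\le\ell_0\le c_1\Delta\sqrt p/\varepsilon$ and $u_y(x)=\mathbb P[\mathcal U(z+\ell_0x/\sqrt d)=y]$. Then independent standard Gaussian vectors $G_1,G_2$ satisfy*
$$\mathbb E\sum_y\min\{u_y(G_1),u_y(G_2)\}\ge1/32.$$

*Proof.* Put $p_0=\max\{2C_0,6\}$ and $c_1=1/(8\sqrt{2p_0})$. Let $G,G'$ have correlation $\varrho=1-\min\{1,p_0/p\}$.

Chaining the privacy constraint $\lfloor1/\varepsilon\rfloor$ times shows that $\mathcal U$ is $(1,(e-1)e^{-p})$-DP for inputs within distance $\Delta/(2\varepsilon)$. The inputs associated with $G$ and $G'$ are farther apart with probability at most
$$\mathbb P[\|G\|>4\sqrt d]\le2^{d/2}e^{-4d}\le e^{-p}/10.$$
Hence
$$\mathbb E\sum_y\big(u_y(G)-e\,u_y(G')\big)_+\le2e^{-p}.\tag{10}$$
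If $p\le p_0$, then $G$ and $G'$ are independent, and (10) bounds the overlap from below by $(1-2/e)/e>1/32$.

Suppose that $p>p_0$, and put $\alpha_y(s)=\gamma(u_y>s)$. Then $\alpha_y(s)\,ds$ is a probability measure on pairs $(y,s)$ with $s>0$. We bound the mass of two classes of pairs.

- Pairs with $\alpha_y(s/e)>8\alpha_y(s)$ have mass at most $e/8$, because $\sum_y\int\alpha_y(s/e)\,ds=e$.
- The remaining pairs with $\alpha_y(s)\le1/16$ have mass at most $2e^{-p}e^{C_0p/p_0}\le2e^{-3}$. This follows from Lemma B.2, since the left side of (10) equals $\sum_y\int\mathbb P[u_y(G)>s,\ u_y(G')\le s/e]\,ds$.

Pairs with $\alpha_y(s)>1/16$ therefore have mass at least $1/2$. The overlap equals $\sum_y\int\alpha_y(s)^2\,ds$, which is at least $1/32$. ∎

**Proof of Proposition 3.** Assume first that $\mathcal U$ has finitely many outputs. Put
$$u_y(x)=\mathbb P[\mathcal U(\ell x/\sqrt d)=y],\qquad v_y=\sqrt{u_y},\qquad T=T_{\sqrt{1-1/k}}.$$
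Let $H_i=\sqrt{1-1/k}\,G_0+G_i/\sqrt k$, with $G_0,G_1,G_2$ independent. Apply Lemma B.3 conditionally on $G_0$, with $\ell_0=\ell/\sqrt k$:
$$\sum_y\|Tv_y\|_2^2=\mathbb E\sum_yv_y(H_1)v_y(H_2)\ge1/32.$$

Let $\bar u_y=\int u_y\,d\gamma$ and $A_y=\{u_y>e^{12k}\bar u_y\}$, so that $\gamma(A_y)\le e^{-12k}$. Nelson's and Hölder's inequalities give
$$\|T(v_y\mathbf 1_{A_y})\|_2\le\|v_y\mathbf 1_{A_y}\|_{2-1/k}\le\gamma(A_y)^{1/(4k)}\|v_y\|_2\le e^{-3}\|v_y\|_2.$$
We have $\sum_y\|v_y\|_2^2=1$, and $T$ is a contraction. The triangle inequality thus implies
$$\sum_y\int_{A_y^c}u_y\,d\gamma\ge(32^{-1/2}-e^{-3})^2\ge1/64.\tag{11}$$

Draw $N=\lceil128e^{12k}\rceil\le e^{17k}$ independent points $x_i=\ell G_i/\sqrt d$. A decoder who knows these points and observes $\mathcal U(x_i)$, for uniform $i$, identifies $i$ with optimal probability
$$\frac1N\sum_y\max_iu_y(G_i)\le\frac{e^{12k}}N+\frac1N\sum_i\sum_yu_y(G_i)\mathbf 1\{G_i\in A_y\}.$$
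By (11), the optimal failure probability has expectation at least $1/128$.

For a general output space, apply this bound to an increasing sequence of finite partitions that generates the $\sigma$-algebra. For fixed points, the optimal failure probabilities converge by the martingale convergence theorem. The bound passes to the limit by bounded convergence.

Finally, $N^2\le e^{34d}$, while $\mathbb P[\|G\|\le t\sqrt d]\le(\sqrt e\,t)^d$ and $\mathbb P[\|G\|\ge t\sqrt d]\le2^{d/2}e^{-t^2d/4}$. For a small universal $\eta$, all pairwise distances therefore lie in $[\eta\ell,\ell/\eta]$ with probability at least $255/256$. Some configuration with this property has optimal failure probability at least $1/256$. An estimate with error below $\eta\ell/2$ identifies the point, so the Bayes risk is at least $\eta^2\ell^2/1024$. ∎

### B.3 Proof of Theorem 2

We first construct the tailored competitor.

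**Lemma B.4.** *Let $0<\beta\le1/4$. Suppose that $x_1,\dots,x_N$ have pairwise distances above $2+12\,r(\log(N/\beta))/\beta$. Then there is an $\varepsilon(\cdot)$-DP mechanism on $\mathbb R^d$, with outputs in $\{x_1,\dots,x_N\}$, that returns $x_i$ on input $x_i$ with probability at least $1-2\beta$.*

*Proof.* Put $q_0=\beta/N$ and $q_{j+1}=\min\{q_j+\beta h(q_j),1-2\beta\}$. Since $h$ is 1-Lipschitz, every untruncated step has $\int_{q_j}^{q_{j+1}}dq/h(q)\ge\beta/2$. By Lemma B.1, the sequence reaches $1-2\beta$ after $n\le1+6\,r(\log(N/\beta))/\beta$ steps.

On input $\phi$, output the label $i$ with probability $q_{j}$, where $j=(n-\lceil\|\phi-x_i\|\rceil)_+$. Output a default label with the remaining probability. The points are more than $2n$ apart, so at most one label $i$ has probability above $q_0$. The default label therefore has probability at least $\beta$.

Between two neighbors, at most one label $i$ changes its probability, by one step of the sequence, and the default label compensates. Suppose that an event of probability $q$ gains probability. There are two cases.

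- The event contains $i$, whose probability rises from some $q_j\le q$. The gain is at most $h(q)$.
- The event contains the default label, so $q\ge\beta$. By concavity, the gain is at most $\beta h(1)\le h(\beta)\le h(q)$.

The mechanism is thus $\varepsilon(\cdot)$-DP. Map label $i$ to $x_i$ and the default label to $x_1$. ∎

**Proof of Theorem 2.** For the upper bound, integrate the tail bound in Proposition 2. We have $\mathrm{med}_{\mathcal A}^2\le2\,\mathrm{mse}_{\mathcal A}$ and $\sigma\le r(1)=1/\varepsilon(1)$. Hence $\phi\mapsto\phi+X$ is $L_0$-universal for a universal $L_0\ge1$.

For the lower bound, choose $k,p\in[1,d]$ with $r(k)=\underline s\sqrt k$ and $\sqrt p/\varepsilon(p)\ge\overline s/2$. Put $\beta=\eta^4/(5000L)$ and $\ell=B\,r(k)$. Here $B$ depends only on $L$ and satisfies
$$\eta B>2+\frac{12(17+\log(1/\beta))}\beta,\qquad \eta^2B^2\ge2500L.$$

Let $\mathcal U$ be $\varepsilon(\cdot)$-DP at sensitivity $1/R$, where $R\le c_1\Pi/(2B)$. Then $\ell\le c_1\sqrt{pk}/(R\,\varepsilon(p))$. Proposition 3 supplies a prior $w$ on $N\le e^{17k}$ points with $\mathrm{Bayes}(\mathcal U,w)\ge\eta^2\ell^2/1024$.

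The function $r$ is concave and nondecreasing, with $r(0)=0$ and $r(k)\ge r(1)\ge1$. Hence $r(\log(N/\beta))\le(17+\log(1/\beta))\,r(k)$, and Lemma B.4 applies to these points. It gives $\mathrm P'(w)\le2\beta\ell^2/\eta^2$. Since $1/\varepsilon(1)\le\ell/B$,
$$L\big[\mathrm P'(w)+\varepsilon(1)^{-2}\big]\le\frac{\eta^2\ell^2}{1250}<\mathrm{Bayes}(\mathcal U,w).$$
Thus $\mathcal U$ is not $L$-universal, and we can take $a_L=c_1/(2B)$. ∎

### B.4 Proofs of Corollaries 1 and 2

For $(\varepsilon,\delta)$-DP we have $r(k)=\min\{k,\log(\varepsilon/\delta)\}/\varepsilon$. Hence $\overline s=\sqrt m/\varepsilon$ and $\underline s=\min\{1,m/\sqrt d\}/\varepsilon$, which proves Corollary 1.

For Corollary 2, the formulas for $\Pi$ and $\psi$ are invariant under rescaling of the curve. We may therefore compute with $\varepsilon(1)=1$, so that $\underline s\le1\le\overline s$.

If $1/P\le\psi\le P$, then $\overline s\le P$ and $r(k)\ge k/\varepsilon(k)\ge\sqrt k/P$. Hence $\Pi\le P^2$.

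Conversely, let $\Pi\le P$. Then $\overline s\le P$, which gives $\psi\ge1/P$. For $k'=9P^2k\le d$, we have $r(k)\le2\overline s\sqrt k$ and $r(k')\ge3P\underline s\sqrt k\ge3\overline s\sqrt k$. Therefore
$$k'/\varepsilon(k)\ge r(k')-r(k)\ge\sqrt k,$$
that is, $\psi(k)\le9P^2$. ∎
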